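# Sharp bounds for the stopping set of a descent method for nonsmooth multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how large the set of points at which the descent method of Gebken and Peitz stops can be. Consider $k$ objectives in $n$ variables with $2\le k<n$, and let $\varepsilon$ be the radius of the Goldstein subdifferential. For strongly convex objectives, the Pareto set can be covered by $O(\varepsilon^{-(k-1)})$ boxes of side $\varepsilon$. We construct a strongly convex problem whose stopping set requires $\varepsilon^{-(n+k-2)/2}$ such boxes for all small $\varepsilon$, up to a factor of order $\log^2(1/\varepsilon)$. The example is stable under small smooth perturbations, and the subdivision algorithm with exact selection removes none of these boxes. If the stopping tolerance is at most $\varepsilon$, then on bounded sets the exponent cannot be larger for any strongly convex problem. The same holds for almost every linear perturbation of a problem whose objectives are differences of convex functions. For piecewise $C^{r-1,1}$ objectives with $r\ge2$, the sharp exponent under almost all linear perturbations is $k-1+(n-k)/r$.

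## 1 Introduction

The solution of a multiobjective optimization problem (MOP) is a whole set of compromises, the Pareto set. For $k$ objectives in $n>k$ variables, this set typically has dimension $k-1$. Set-oriented methods like the subdivision algorithm [5] cover it by small boxes and discard boxes with the help of a descent method. They are attractive if the number of boxes that remain grows with the exponent $k-1$, independently of $n$. Gebken and Peitz [10] carried this approach over to locally Lipschitz objectives. Building on [11, 16], they developed a descent method that stops in $(\varepsilon,\delta)$-critical points, where a convex combination of subgradients taken within distance $\varepsilon$ has norm at most $\delta$. A box containing a point at which the method stops is never discarded, so the size of this *stopping set* limits what the combined method can achieve.

The cost of finding one $(\varepsilon,\delta)$-critical point of a scalar function has been studied intensively, see [21] and the recent lower bounds in [6, 13, 14]. The distance from such a point to a minimizer was analyzed in [9, 12, 15]. In particular, Lewis and Pirani [15, Thm. 4.6] showed that for $\delta\le\varepsilon$, this distance is $O(\varepsilon)$ if the function is strongly convex and piecewise $C^2$. They also gave planar counterexamples when either assumption is dropped. Results on size are available for the Clarke subdifferential, whose graph is $n$-dimensional for convex functions [17], semialgebraic functions [7] and differences of convex (DC) functions [8]. For convex functions, the diameter of the set of subgradients in a small ball was estimated in the mean in [3]. We are not aware of sharp bounds for the volume of the set of $(\varepsilon,\delta)$-critical points, or of lower bounds for the stopping set of an implementable method.

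In this article, we derive such bounds. For $2\le k<n$ and an integer $r\ge2$, they are governed by the exponent
$$d_r:=k-1+\frac{n-k}{r}.$$
For each value of the Armijo parameter, we construct an MOP whose objectives are maxima of finitely many strongly convex $C^{r-1,1}$ functions and whose stopping set meets $\Omega(\varepsilon^{-d_r}/\log^2(1/\varepsilon))$ boxes of side $\varepsilon$. This holds for all small $\varepsilon$, all $\delta\geq0$ and all small smooth perturbations (Theorem 3.3). Note that $d_2=(n+k-2)/2$ lies halfway between $k-1$ and the dimension $n-1$ of a kink. We also show that the linear distance estimate from [15] does not extend to two objectives: for maxima of strongly convex quadratics in $\mathbb R^3$, the method can stop at a distance of order $\sqrt\varepsilon$ from the Pareto set (Theorem 3.5).

For $\delta\le\varepsilon$ and on bounded sets, we then prove that the exponents $d_r$ are optimal, even for the set of all $(\varepsilon,\delta)$-critical points. The exponent is at most $d_2$ for every strongly convex MOP. After almost every linear perturbation, it is at most $d_2$ for DC objectives and at most $d_r$ for piecewise $C^{r-1,1}$ objectives, convex or not (Corollary 4.7).

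The article is organized in the following way. Section 2 recalls the descent method and the subdivision algorithm. Section 3 contains the lower bounds and Section 4 the upper bounds. In Section 5, we summarize the results and discuss what they leave open.

## 2 Nonsmooth MOPs and the descent method

Let $f=(f_1,\dots,f_k):\mathbb R^n\to\mathbb R^k$ be locally Lipschitz. A point $x$ is *Pareto optimal* if no $x'$ satisfies $f(x')\le f(x)$ componentwise and $f(x')\ne f(x)$. These points form the *Pareto set* $P$. We write $B_\rho(x)$ for the closed Euclidean ball, $B_\rho:=B_\rho(0)$, and $|A|$ for the Lebesgue measure of $A$ in the space in which it is given. With the Clarke subdifferential $\partial$ (cf. [4]), let
$$\partial_\varepsilon f_i(x):=\operatorname{conv}\bigcup_{x'\in B_\varepsilon(x)}\partial f_i(x'),\qquad F_\varepsilon(x):=\operatorname{conv}\bigcup_{i=1}^k\partial_\varepsilon f_i(x).$$
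The map $F_\varepsilon$ has a closed graph, and every $x\in P$ satisfies $0\in F_0(x)$ (cf. [10]).

**Definition 2.1.** The set of *$(\varepsilon,\delta)$-critical points* is $P_{\varepsilon,\delta}(f):=\{x:F_\varepsilon(x)\cap B_\delta\neq\emptyset\}$. We abbreviate $P_\varepsilon(f):=P_{\varepsilon,\varepsilon}(f)$.

The following procedure combines Algorithms 1 and 2 of [10], with the search interval rescaled to $[0,1]$. We take the initial subgradients in $x$ itself, which is the natural one among the choices allowed in [10].

**Algorithm 1** (Direction search). *Input:* $x\in\mathbb R^n$, $\varepsilon>0$, $\delta\ge0$, Armijo parameter $c\in(0,1)$.

1. Let $W_1$ consist of one element of each $\partial f_i(x)$, and set $l=1$.
2. Let $v_l$ be the shortest element of $-\operatorname{conv}W_l$. If $\|v_l\|\le\delta$, stop.
3. Set $u=v_l/\|v_l\|$ and $h_i(t)=f_i(x+t\varepsilon u)-f_i(x)+ct\varepsilon\|v_l\|$. If $h_i(1)\le0$ for all $i$, return the descent direction $v_l$.
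4. For each $i$ with $h_i(1)>0$, start with $[t^-,t^+]=[0,1]$ and repeat the following. Take $t=(t^-+t^+)/2$ and $\xi\in\partial f_i(x+t\varepsilon u)$. If $\langle u,\xi\rangle>-c\|v_l\|$, accept $\xi$ and leave the loop. Otherwise, set $t^-=t$ if $h_i(t^+)>h_i(t)$, and $t^+=t$ if not.
5. Add the accepted subgradients to $W_l$ to obtain $W_{l+1}$, increase $l$ and go to step 2.

**Definition 2.2.** For fixed $c$, the *stopping set* $S_{\varepsilon,\delta}(f)$ consists of all $x$ for which Algorithm 1 stops in step 2, whichever subgradients are chosen.

Since $W_l\subseteq F_\varepsilon(x)$, we have $S_{\varepsilon,\delta}(f)\subseteq P_{\varepsilon,\delta}(f)$. For $\delta\le\varepsilon$, both sets lie in $P_\varepsilon(f)$.

One iteration of the descent method defines a map $g$. It performs a line search if Algorithm 1 returns a direction, and it fixes $x$ if Algorithm 1 stops in step 2. The subdivision algorithm starts with a cube $Q$ and alternates between refining the current boxes and a *selection* step. The selection keeps the boxes that meet the image of the current covering under $g$, or under an iterate of $g$. We call it *exact* if the true image is used rather than the image of sample points. In that case, every box containing a point of $S_{\varepsilon,\delta}(f)\cap Q$ is kept at every level, whichever iterate of $g$ is used.

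Let $N_\varepsilon(A)$ be the number of closed cubes in a grid of side $\varepsilon$ that meet $A$, and put $\varepsilon':=2\sqrt n\,\varepsilon$. A cube that meets $P_\varepsilon(f)$ is contained in $P_{\varepsilon'}(f)$. Hence, for measurable $A$,
$$N_\varepsilon(A)\ge\varepsilon^{-n}|A|,\qquad N_\varepsilon(P_\varepsilon(f)\cap Q)\le\varepsilon^{-n}\,|P_{\varepsilon'}(f)\cap(Q+B_{\varepsilon'})|.\tag{1}$$
It therefore suffices to estimate volumes. Throughout, $m:=n-k$, so that $n-d_r=1+m(1-1/r)$. The letter $C$ denotes positive constants which are independent of $\varepsilon$ and $\delta$ and may change from line to line.

The benchmark for our estimates is the following standard fact. For $\lambda$ in the unit simplex of $\mathbb R^k$, let $f_\lambda:=\sum_i\lambda_if_i$.

**Lemma 2.3.** *Let all $f_i$ be $\mu$-strongly convex and let $x_\lambda$ minimize $f_\lambda$. Then $P$ is the image of the Lipschitz map $\lambda\mapsto x_\lambda$. In particular, $N_\varepsilon(P)=O(\varepsilon^{-(k-1)})$.*

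*Proof.* If $x\in P$, then $0\in F_0(x)$, so $x$ minimizes some $f_\lambda$. Conversely, a unique minimizer of $f_\lambda$ is Pareto optimal. Strong monotonicity of $\partial f_\lambda$ gives $\mu\|x_\lambda\|\le\max_i\|\xi_i\|$ for any $\xi_i\in\partial f_i(0)$, so $P$ is bounded. If $L$ is a Lipschitz constant of all $f_i$ on a ball containing $P$, then
$$\mu\|x_\lambda-x_{\lambda'}\|^2\le(f_\lambda-f_{\lambda'})(x_{\lambda'})-(f_\lambda-f_{\lambda'})(x_\lambda)\le L\|\lambda-\lambda'\|_1\|x_\lambda-x_{\lambda'}\|.\qquad\square$$

## 3 Lower bounds for the stopping set

In this section, let $2\le k<n$ and fix $c\in(0,1)$. The idea is to replace a single kink by several kinks whose distances are of order $\varepsilon$. Such kinks can oscillate against each other with wavelength $\varepsilon^{1/r}$ while the $r$-th derivatives of the pieces stay bounded. The gradients of the pieces then differ by $\varepsilon^{1-1/r}\gg\varepsilon$ in directions *along* the kinks. If Algorithm 1 collects all of these gradients, then it overlooks any smaller slope in those directions.

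### 3.1 Behavior of the method near closely spaced kinks

We first choose slopes that force Algorithm 1 to visit every piece. Let $M:=4m+1$ and
$$t_a:=1-2^{-a}\quad(0\le a\le M),\qquad \sigma_a:=-(c/2)^a\quad(0\le a<M),\qquad\sigma_M:=2^{M+1}.$$
Let $\psi:\mathbb R\to\mathbb R$ be the continuous piecewise affine function with $\psi(0)=0$, breakpoints $(t_{a-1}+t_a)/2$ for $1\le a\le M$, and slope $\sigma_a$ around $t_a$. The slopes increase, so
$$\psi(t)=\max_{0\le a\le M}(\sigma_at+\beta_a)$$
for suitable $\beta_a$, and in $t_a$ the maximum is attained only by the index $a$. Since all slopes are at least $-1$ and $\psi(1)-\psi(t_M)=2$, we have
$$\psi(1)\ge\psi(t_a)+1\qquad(0\le a\le M).\tag{2}$$

Write $x=(z,y,w)\in\mathbb R^m\times\mathbb R\times\mathbb R^{k-1}$ and $e_y:=(0,1,0)$. Fix the vertices $\omega_1,\dots,\omega_k\in\mathbb R^{k-1}$ of a simplex containing the unit ball. We consider objectives of the form
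$$f_i=\max_{0\le a\le M}f_{i,a},\qquad f_{i,a}(x)=\sigma_ay+b_a(z,w)+q_i(x),\tag{3}$$
with $C^1$ functions $b_a$ and $q_i$. The convex hull of all $\nabla f_{i,a}(x)$ equals $\Phi(x)+T(x)$, where
$$\Phi(x):=\operatorname{conv}\{\sigma_ae_y+\nabla b_a(x):0\le a\le M\},\qquad T(x):=\operatorname{conv}\{\nabla q_i(x):1\le i\le k\}.$$

**Lemma 3.1.** *There is some $\alpha>0$, independent of the $b_a$ and $q_i$, with the following property. Suppose that $x=(z,y,w)$ and $\varepsilon,H>0$ satisfy, for all $a$ and $i$:*

*(i) $|y|\le\alpha\varepsilon$, and $|b_a-\varepsilon\beta_a|\le\alpha\varepsilon$ on $B_\varepsilon(x)$;*

*(ii) $\|\nabla b_a\|\le\alpha$ and $\|\nabla q_i-(0,0,\omega_i)\|\le\alpha$ on $B_\varepsilon(x)$;*

*(iii) $\nabla f_{i,a}$ is $H$-Lipschitz on $B_\varepsilon(x)$, and $B_{H\varepsilon}\subseteq\Phi(x)+T(x)$.*

*Then $x\in S_{\varepsilon,\delta}(f)$ for every $\delta\ge0$.*

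*Proof.* In this proof, $o(1)$ denotes quantities that tend to zero with $\alpha$, uniformly over all data satisfying (i) and (ii). If $u=e_y+o(1)$ is a unit vector, then (i) and (ii) give
$$f_{i,a}(x+t\varepsilon u)=q_i(x)+\varepsilon\,(\sigma_at+\beta_a+o(1))\qquad(0\le t\le1).\tag{4}$$
For small $\alpha$, the only active piece of $f_i$ in $x+t_a\varepsilon u$ is therefore $f_{i,a}$. Its gradient is the only subgradient of $f_i$ there.

We claim that if the algorithm has not stopped in step 2 before, then it reaches iteration $l\le M+1$ with
$$W_l=\{\nabla f_{i,a}(x_a):0\le a<l,\ 1\le i\le k\}\tag{5}$$
for some points $x_a\in B_\varepsilon(x)$. For $l=1$ this holds with $x_0=x$, since $t_0=0$.

Assume (5) for some $l\le M$, and let $\|v_l\|>\delta$. By (ii), the set $\operatorname{conv}W_l$ has Hausdorff distance at most $2\alpha$ from
$$\{0\}\times[\sigma_0,\sigma_{l-1}]\times\operatorname{conv}\{\omega_1,\dots,\omega_k\},$$
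whose shortest element is $\sigma_{l-1}e_y$. The shortest element of a compact convex set depends continuously on the set. Hence $v_l=|\sigma_{l-1}|e_y+o(1)$ and $u=e_y+o(1)$.

By (2) and (4), we have $h_i(1)>h_i(t_a)$ for all $i$ and $a$. For $a=0$, this says that $h_i(1)>0$, so step 4 is executed for every $i$. For $a\geq1$, it says that the bisection keeps $t^+=1$ and visits $t_1,t_2,\dots$ in this order. The subgradient $\xi$ found in $t_a$ satisfies
$$\langle u,\xi\rangle+c\|v_l\|=\sigma_a+c|\sigma_{l-1}|+o(1).$$
For $a<l$, this is at most $-(1-c)|\sigma_{l-1}|+o(1)<0$. For $a=l$, it is at least $\frac c2|\sigma_{l-1}|+o(1)>0$. So the accepted subgradients are the vectors $\nabla f_{i,l}(x_l)$ with $x_l:=x+t_l\varepsilon u$, which proves the claim.

Finally, $\|\nabla f_{i,a}(x_a)-\nabla f_{i,a}(x)\|\le H\varepsilon$. By (iii), the support function of $\operatorname{conv}W_{M+1}$ is thus nonnegative in every direction. This means $v_{M+1}=0$, so the algorithm stops in step 2. $\square$

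To obtain (iii), we use periodic functions $\pi_a:\mathbb R^m\to\mathbb R$. Let $\pi_0=\pi_M=0$. Let $\pi_1,\dots,\pi_{4m}$ be the functions $\pm\sin z_1,\dots,\pm\sin z_m,\pm\cos z_1,\dots,\pm\cos z_m$, in this order.

**Lemma 3.2.** *There is some $\kappa\in(0,1]$ such that for all $z\in\mathbb R^m$,*
$$B_\kappa\times[-\kappa,\kappa]\subseteq\operatorname{conv}\{(\nabla\pi_a(z),\sigma_a):0\le a\le M\}.$$

*Proof.* We show that the support function of the right-hand side is positive in every direction $(d,s)\ne0$. For $s>0$ take $a=M$, and for $s<0$ take $a=0$. For $s=0$, some $d_j$ is nonzero, and one of the numbers $\pm d_j\cos z_j$, $\pm d_j\sin z_j$ is positive. By periodicity and compactness, the support function has a positive lower bound over all $z$ and all unit directions. $\square$

From now on, we fix $\alpha$ as in Lemma 3.1, and we decrease it so that $\alpha\le\kappa/2$.

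### 3.2 A stable example

Since $k\ge2$, the Pareto set extends in the direction $w_1$. This allows us to place kinks of different scales in different parts of it and to obtain one problem that works for all small $\varepsilon$. As usual, $C^{r-1,1}$ denotes the functions whose derivatives of order $r-1$ are locally Lipschitz.

**Theorem 3.3.** *Let $2\le k<n$, $r\ge2$ and $c\in(0,1)$. There are constants $\alpha_0,\bar\varepsilon,C>0$ and objectives $f_1,\dots,f_k$, each a maximum of $4(n-k)+2$ strongly convex $C^{r-1,1}$ functions, such that the following holds. Let $\varphi=(\varphi_1,\dots,\varphi_k)$ be any $C^1$ perturbation whose gradients $\nabla\varphi_i$ are $1$-Lipschitz and bounded by $\alpha_0$. Then the objectives $f_i+\varphi_i$ are strongly convex. For all $\varepsilon\le\bar\varepsilon$ and $\delta\ge0$, the set $S_{\varepsilon,\delta}(f+\varphi)$ contains a compact set $X\subseteq B_1$ with*
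$$|X|\ge\frac{\varepsilon^{n-d_r}}{C\log^2(1/\varepsilon)},\qquad\text{and hence}\qquad N_\varepsilon(X)\ge\frac{\varepsilon^{-d_r}}{C\log^2(1/\varepsilon)}.$$

*Proof.* **Step 1: The objectives.** Choose $\gamma\in(0,1)$ with $(1-\gamma)\max_a|\beta_a|\le\alpha/2$. For $j\ge1$, let $\varepsilon_j:=\gamma^j$ and $I_j:=[\frac1{j+1},\frac1j]$. Let $I_j'$ be the middle third of $I_j$, and $I''_j$ the middle third of $I_j'$. By rescaling one bump function, choose smooth functions $\chi_j$ supported in the interior of $I_j$ with $\chi_j=1$ on $I'_j$. Define
$$b_a(z,w):=\sum_{j\ge1}\chi_j(w_1)\,\varepsilon_j\Big(\beta_a+\frac\alpha2\,\pi_a(\varepsilon_j^{-1/r}z)\Big).\tag{6}$$

A derivative of the $j$-th summand of order $s_1$ in $z$ and $s_2$ in $w_1$ is bounded by $Cj^{2s_2}\varepsilon_j^{1-s_1/r}$. These bounds are summable for $s_1+s_2<r$ and uniformly bounded for $s_1+s_2=r$. The summands have disjoint supports, so the derivatives of the partial sums up to order $r$ are uniformly bounded. It follows that $b_a\in C^{r-1,1}$ and that $\nabla b_a$ is globally Lipschitz.

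Choose $\mu\geq2$ such that $\mu-2$ is a Lipschitz constant of all $\nabla b_a$. Put $\alpha_0:=\alpha/8$ and
$$q_i(x):=\frac\mu2\|x\|^2+\langle\omega_i,w\rangle+\varphi_i(x).$$
Then (3) defines the perturbed objectives, and $f$ is the case $\varphi=0$. All pieces are $1$-strongly convex, and their gradients are $H$-Lipschitz with $H:=2\mu$. The constants below do not depend on $\varphi$.

**Step 2: The simplex $T(x)$.** Let $\varrho:=\alpha/(2\mu)$. On $B_\varrho$ we have
$$\|\nabla q_i-(0,0,\omega_i)\|\le\alpha\le\tfrac12.\tag{7}$$
For $x\in B_\varrho$, the vectors $\nabla_wq_i(x)$ are therefore the vertices of a simplex containing $B_{1/2}$. Over this simplex, $T(x)$ is the graph of an affine map $A_x$ with values in $\mathbb R^m\times\mathbb R$. By (7), $A_x$ is bounded by $\alpha$ on $B_{1/2}$, so its linear part has norm at most $2\alpha\le1$.

Let $\lambda(x)$ be the barycentric coordinates of $0$ in this simplex. They are Lipschitz on $B_\varrho$ by Cramer's rule. The $z$-component of $A_x(0)$ is the Lipschitz function
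$$\zeta(x):=\mu z+\sum_i\lambda_i(x)\nabla_z\varphi_i(x).$$
Fix $w$ with $\|w\|\le\varrho/4$. Since $\alpha_0/\mu=\varrho/4$, the map $z\mapsto z-\zeta(z,0,w)/\mu$ sends $B_{\varrho/4}$ into itself. By Brouwer's theorem, there is some $z^*(w)\in B_{\varrho/4}$ with $\zeta(z^*(w),0,w)=0$.

**Step 3: The set $X$.** Given a small $\varepsilon$, choose $j$ with $\gamma\varepsilon<\varepsilon_j\le\varepsilon$, and put $\theta:=\frac\alpha2\kappa\,\varepsilon_j^{1-1/r}$. Then $j\le C\log(1/\varepsilon)$, and $\theta\to0$ and $\theta/\varepsilon\to\infty$ as $\varepsilon\to0$. Define
$$X:=\Big\{x:\ \|z\|\le\tfrac\varrho2,\ \ |y|\le\alpha\varepsilon,\ \ \|w\|\le\tfrac\varrho4,\ \ w_1\in I_j'',\ \ \|\zeta(x)\|\le\tfrac\theta2\Big\}.$$
For each admissible pair $(y,w)$, the section of $X$ contains the ball of radius $\theta/C$ around $z^*(w)$, because $\zeta$ is Lipschitz and $\varepsilon=o(\theta)$. By Fubini's theorem, $|X|\ge C^{-1}\theta^m\varepsilon j^{-2}$. This is the asserted volume bound.

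**Step 4: The method stops on $X$.** Let $x\in X$. For small $\varepsilon$, the ball $B_\varepsilon(x)$ lies in $B_\varrho$ and in the slab $w_1\in I_j'$. On this ball,
$$|b_a-\varepsilon\beta_a|\le(1-\gamma)|\beta_a|\varepsilon+\tfrac\alpha2\varepsilon\le\alpha\varepsilon,\qquad\|\nabla b_a\|\le\tfrac\alpha2\varepsilon_j^{1-1/r}\le\alpha.$$
Together with (7), this gives (i) and (ii) of Lemma 3.1.

By Lemma 3.2, $\Phi(x)\supseteq B_\theta\times[-\kappa,\kappa]\times\{0\}$. Take any $(z',y',w')\in B_{\theta/4}$ and subtract the point $(A_x(w'),w')\in T(x)$. The $w$-component of the difference vanishes. Its $z$-component has norm at most $\theta/4+\|\zeta(x)\|+\|w'\|\le\theta$. Its $y$-component is at most $\theta/4+\alpha\le\kappa$ in absolute value. Thus $B_{\theta/4}\subseteq\Phi(x)+T(x)$. Since $\theta/4\ge H\varepsilon$ for small $\varepsilon$, condition (iii) holds as well, and Lemma 3.1 completes the proof. $\square$

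**Remark 3.4.**

a) If the problem may depend on $\varepsilon$, then we can keep only the $j$-th summand in (6) and take $\chi_j\equiv1$. The same proof gives $|X|\ge C^{-1}\varepsilon^{n-d_r}$. The convexity constants and derivative bounds of these problems do not depend on $\varepsilon$.

b) The effect is also visible for boxes of side $\ell>\varepsilon$. For $r=2$, the section $y=0$ of $X$ has $(n-1)$-dimensional volume at least $C^{-1}\varepsilon^{m/2}\log^{-2}(1/\varepsilon)$. So the subdivision algorithm with exact selection and $Q\supseteq B_1$ keeps at least
$$C^{-1}\,\ell^{-(k-1)}\,(\sqrt\varepsilon/\ell)^{n-k}\,\log^{-2}(1/\varepsilon)$$
boxes of side $\ell$. By Lemma 2.3, $O(\ell^{-(k-1)})$ boxes suffice to cover the Pareto set.

### 3.3 An example with polynomial pieces

If we do not ask for stability under perturbations, then no oscillation is needed.

**Theorem 3.5.** *Let $2\le k<n$, $c\in(0,1)$, and let $\nu\ge1$ be an integer. There are objectives $f_1,\dots,f_k$, each a maximum of $4(n-k)+2$ strongly convex polynomials of degree $2\nu$, such that for all small $\varepsilon$ and all $\delta\ge0$,*
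$$N_\varepsilon(S_{\varepsilon,\delta}(f)\cap B_1)\ge C^{-1}\varepsilon^{-d_2+\frac1{2\nu}},\qquad\sup_{x\in S_{\varepsilon,\delta}(f)\cap B_1}\operatorname{dist}(x,P)\ge C^{-1}\sqrt\varepsilon.$$

*Proof.* In (3), take
$$b_a(z,w):=\beta_aw_1^{2\nu}+w_1^\nu\langle\nabla\pi_a(0),z\rangle,\qquad q_i(x):=\mu(1+\|x\|^2)^\nu+\langle\omega_i,w\rangle.$$
Put $\tilde\mu(x):=2\nu\mu(1+\|x\|^2)^{\nu-1}$. Then $\nabla q_i(x)=(0,0,\omega_i)+\tilde\mu(x)x$ and $\nabla^2q_i(x)\succeq\tilde\mu(x)I$. As $b_a$ has degree at most $2\nu$, all pieces are strongly convex for a sufficiently large $\mu$.

For a small constant $\tau>0$, let
$$X:=\{x:\ \|z\|\le\tau\sqrt\varepsilon,\ \ |y|\le\tau\varepsilon,\ \ \|w\|\le\tau,\ \ w_1>0,\ \ \varepsilon\le w_1^{2\nu}\le(1+\tau)\varepsilon\}.$$
For small $\varepsilon$, the volume of $X$ is of order $\varepsilon^{m/2+1+1/(2\nu)}$.

Let $x\in X$. As $\varepsilon\to0$, we have $|b_a-\varepsilon\beta_a|\le(C\tau+o(1))\varepsilon$ and $\nabla b_a=o(1)$ on $B_\varepsilon(x)$, and $\tilde\mu\le C$ there, with $C$ independent of $\tau\le1$. So (i) and (ii) of Lemma 3.1 hold if first $\tau$ and then $\varepsilon$ is chosen small.

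By Lemma 3.2, the projection of $\Phi(x)$ onto the $(z,y)$-coordinates contains $B_{\kappa\sqrt\varepsilon}\times[-\kappa,\kappa]$. The $w$-components of the elements of $\Phi(x)$ are $o(1)$. Moreover, $T(x)\supseteq\tilde\mu(x)x+\{(0,0)\}\times B_1$. If $C\tau\le\kappa/2$, it follows that $B_{\kappa\sqrt\varepsilon/2}\subseteq\Phi(x)+T(x)$. Hence (iii) holds for small $\varepsilon$, and $X\subseteq S_{\varepsilon,\delta}(f)$. With (1), this proves the first estimate.

For fixed $w$, the objectives differ by constants. So a Pareto optimal point must be the unique minimizer of $f_1(\cdot,\cdot,w)$. Let $t^*$ be the last breakpoint of $\psi$. In $x=(0,t^*w_1^{2\nu},w)$, the pieces $M-1$ and $M$ are active. Since $\nabla\pi_{M-1}(0)=\nabla\pi_M(0)=0$, their $(z,y)$-gradients are
$$(0,\sigma_{M-1}+\tilde\mu(x)y)\qquad\text{and}\qquad(0,\sigma_M+\tilde\mu(x)y).$$
For small $\|w\|$, these point in opposite directions, so $x$ is that minimizer. Thus all Pareto optimal points with small $\|w\|$ have $z=0$. But $X$ contains points with $\|z\|=\tau\sqrt\varepsilon$ and $\|w\|=\varepsilon^{1/(2\nu)}$, which proves the second estimate. $\square$

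For $\nu=1$, $n=3$ and $k=2$, each objective is a maximum of six strongly convex quadratics. By [15, Thm. 4.6], the $(\varepsilon,\varepsilon)$-critical points of each fixed weighted sum are $O(\varepsilon)$-close to its minimizer. Theorem 3.5 shows that no such estimate holds for the MOP.

## 4 Upper bounds for the set of critical points

In this section, we show that the exponents from Section 3 cannot be increased. Let $1\le k<n$ and $0<\varepsilon\le1$, and let $Q$ be a cube with edges parallel to the axes. The constants in Theorems 4.2, 4.5 and 4.6 depend only on $n$, $k$, $Q$ and the quantitative form of the assumptions: the convexity constant, the number of pieces, the order $r$, and Lipschitz and derivative bounds on bounded sets. By Remark 3.4 a), the volume bounds in these three theorems are thus sharp up to constant factors for $k\geq2$.

### 4.1 Strongly convex objectives

For a convex function $G:\mathbb R^n\to\mathbb R$, we compare $\partial_\varepsilon G$ with the approximate subdifferential from convex analysis,
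$$D_\eta G(x):=\{\xi:\ G(x')\ge G(x)+\langle\xi,x'-x\rangle-\eta\ \text{ for all }x'\}.$$
The right value of $\eta$ depends on $x$. It is given by the nonnegative second differences
$$s_{G,\nu}(x):=G(x+\varepsilon'e_\nu)-2G(x)+G(x-\varepsilon'e_\nu),\qquad s_G:=\sum_{\nu=1}^ns_{G,\nu},$$
where $e_\nu$ are the coordinate vectors and $\varepsilon'=2\sqrt n\,\varepsilon$ as before. The following lemma is closely related to the diameter estimates in [3].

**Lemma 4.1.** *Let $G$ be convex.*

*a) For $\xi_0\in\partial G(x)$, we have $\partial_\varepsilon G(x)\subseteq D_{s_G(x)}G(x)\cap B_{s_G(x)/\varepsilon}(\xi_0)$.*

*b) We have $s_G\le C\varepsilon$ on $Q$ and $\int_Qs_G\le C\varepsilon^2$.*

*Proof.* a) Put $s:=s_G(x)$. The convex function $u:=G-G(x)-\langle\xi_0,\cdot-x\rangle$ is nonnegative, and it is at most $s$ in the points $x\pm\varepsilon'e_\nu$. Their convex hull contains $B_{2\varepsilon}(x)$, so $0\le u\le s$ on this ball. Let $y\in B_\varepsilon(x)$ and $\xi\in\partial G(y)$. Then $\xi-\xi_0\in\partial u(y)$, which implies $\varepsilon\|\xi-\xi_0\|\le s$. Furthermore, for all $x'$,
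$$G(x')\ge G(y)+\langle\xi,x'-y\rangle\ge G(x)+\langle\xi,x'-x\rangle-\langle\xi-\xi_0,y-x\rangle,$$
so $\xi\in D_sG(x)$. Both conclusions pass to convex combinations.

b) The first bound follows from Lipschitz continuity. For the second, let $\phi$ be $L$-Lipschitz on $[a-\varepsilon',b+\varepsilon']$, and put $\Delta(t):=\phi(t+\varepsilon')-\phi(t)$. Then
$$\int_a^b\big(\phi(t+\varepsilon')-2\phi(t)+\phi(t-\varepsilon')\big)\,dt=\int_{b-\varepsilon'}^b\Delta-\int_{a-\varepsilon'}^a\Delta\le2L\varepsilon'^2.\tag{8}$$
It remains to apply (8) along lines parallel to the axes. $\square$

**Theorem 4.2.** *Let $k<n$ and let all $f_i$ be strongly convex. Then every $x\in P_\varepsilon(f)\cap Q$ satisfies $\operatorname{dist}(x,P)\le C\sqrt\varepsilon$, and*
$$|P_\varepsilon(f)\cap Q|\le C\varepsilon^{n-d_2}.$$

*Proof.* With the notation of Lemma 2.3, put $u_\lambda:=f_\lambda-f_\lambda(x_\lambda)$ and $s_\lambda:=s_{f_\lambda}=\sum_i\lambda_is_{f_i}$. Then $u_\lambda(x)\ge\frac\mu2\|x-x_\lambda\|^2$, and $\mu\varepsilon^2\le s_\lambda\le C\varepsilon$ on $Q$.

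Let $x\in P_\varepsilon(f)\cap Q$. There are $\lambda$ and $\xi_i\in\partial_\varepsilon f_i(x)$ such that $\xi:=\sum_i\lambda_i\xi_i$ has norm at most $\varepsilon$. By Lemma 4.1 a), $\xi\in D_{s_\lambda(x)}f_\lambda(x)$. Hence
$$u_\lambda(x)\le s_\lambda(x)+\varepsilon\|x-x_\lambda\|\le s_\lambda(x)+\tfrac12u_\lambda(x)+\varepsilon^2/\mu,\tag{9}$$
and so $u_\lambda(x)\le Cs_\lambda(x)$. Let $\rho$ be the integer power of $2$ with $\rho^2\le s_\lambda(x)<4\rho^2$. Then $\varepsilon/C\le\rho\le C\sqrt\varepsilon$ and $\|x-x_\lambda\|\le C\rho$. This proves the distance estimate.

For a small constant $\tau$ and each such $\rho$, fix a $\tau\rho$-net $\Lambda_\rho$ of the unit simplex with $O(\rho^{-(k-1)})$ points. Let $\lambda'\in\Lambda_\rho$ be closest to $\lambda$. The function $f_\lambda-f_{\lambda'}$ is $C\tau\rho$-Lipschitz on a fixed ball containing all points involved. So $|s_\lambda(x)-s_{\lambda'}(x)|\le C\tau\rho\varepsilon\le\rho^2/2$ if $\tau$ is small. By Lemma 2.3, $\|x-x_{\lambda'}\|\le C\rho$, and therefore
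$$u_{\lambda'}(x)\le f_\lambda(x)-f_\lambda(x_{\lambda'})+C\tau\rho\|x-x_{\lambda'}\|\le u_\lambda(x)+C\rho^2\le C_1\rho^2.$$
Thus, for some $\nu$, the point $x$ lies in
$$E(\rho,\lambda',\nu):=\{u_{\lambda'}\le C_1\rho^2\}\cap\{s_{f_{\lambda'},\nu}\ge\rho^2/(2n)\}.$$

This set is contained in a ball of radius $C\rho$. On a line parallel to $e_\nu$ that meets it, the set $\{u_{\lambda'}\le C_1\rho^2\}$ is an interval $[a,b]$. Suppose that $b-a>4\varepsilon'$. Being convex and nonnegative, $u_{\lambda'}$ is $(C_1\rho^2/\varepsilon')$-Lipschitz on $[a+\varepsilon',b-\varepsilon']$. By (8), the integral of $s_{f_{\lambda'},\nu}$ over $[a+2\varepsilon',b-2\varepsilon']$ is at most $2C_1\rho^2\varepsilon'$. By Markov's inequality, the line meets $E(\rho,\lambda',\nu)$ in a set of length at most $(4+4nC_1)\varepsilon'$. This bound is trivial if $b-a\le4\varepsilon'$.

Consequently, $|E(\rho,\lambda',\nu)|\le C\varepsilon\rho^{n-1}$. Summing over $\nu$, $\lambda'$ and $\rho$ gives
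$$|P_\varepsilon(f)\cap Q|\le C\varepsilon\sum_{\rho\le C\sqrt\varepsilon}\rho^{n-k}\le C\varepsilon^{1+m/2}.\qquad\square$$

### 4.2 Differences of convex functions

Without strong convexity, every point may be critical. We therefore consider the perturbed objectives $f_i^p:=f_i-\langle p,\cdot\rangle$ for $p\in\mathbb R^n$. We have $x\in P_\varepsilon(f^p)$ if and only if $p\in F_\varepsilon(x)+B_\varepsilon$, so Fubini's theorem yields
$$V(\varepsilon):=\int_{\mathbb R^n}|P_\varepsilon(f^p)\cap Q|\,dp=\int_Q|F_\varepsilon(x)+B_\varepsilon|\,dx.$$
For the rest of this section, let $j:=n-k+1$. For a set $J$ of $j$ coordinates, let $\Pi_J:\mathbb R^n\to\mathbb R^j$ be the corresponding projection.

We will use John's theorem (cf. [18]): for a nonempty compact convex set $K\subseteq\mathbb R^d$, there are a point $o$ and a centered, possibly degenerate ellipsoid $E$ with $o+E\subseteq K\subseteq o+dE$. The next lemma splits off the $k-1$ directions in which $F_\varepsilon(x)$ is large simply because there are $k$ objectives.

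**Lemma 4.3.** *Let $T\subseteq B_R$ be the convex hull of $k$ points, and let $K\subseteq B_R$ be nonempty, compact and convex. Then $|T+K-K|\le C\sum_J|\Pi_JK|$, where $C$ depends only on $n$ and $R$.*

*Proof.* Let $Y$ be a $j$-dimensional subspace orthogonal to $T-T$, with orthonormal basis $y_1,\dots,y_j$ and orthogonal projection $\Pi_Y$. The set $T+K-K$ has diameter at most $6R$, and its projection onto $Y$ is a translate of $\Pi_Y(K-K)$. Let $E=AB_1$ be an ellipsoid for $K$ as in John's theorem. Then $K-K\subseteq2nE$, so $|T+K-K|\le C|\Pi_YE|$.

Up to the volume of the unit ball of $\mathbb R^j$, the number $|\Pi_YE|$ equals $\|A^\top y_1\wedge\dots\wedge A^\top y_j\|$. The coefficients of $y_1\wedge\dots\wedge y_j$ in the coordinate basis are at most $1$ in absolute value. By the triangle inequality, $|\Pi_YE|\le\sum_J|\Pi_JE|\le\sum_J|\Pi_JK|$. $\square$

The main step is a mean square estimate. It rests on the observation that if a point has many approximate subgradients, then each of the central ones is shared by few points. Similar volume products are used in the theory of cap coverings, see [1].

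**Lemma 4.4.** *Let $G$ be convex and $\eta_0>0$. Then for all $J$ and $0<\eta\le\eta_0$,*
$$\int_Q|\Pi_JD_\eta G(x)|^2\,dx\le C\eta^j.$$

*Proof.* By Fubini's theorem, we may fix the coordinates outside $J$ and let $x$ range over a $j$-dimensional cube $Q_J$. Put
$$\Gamma(x):=\Pi_JD_\eta G(x),\qquad\Gamma^{-1}(p):=\{x\in Q_J:p\in\Gamma(x)\}.$$
The graph of $\Gamma$ is compact. Its values lie in $B_{L+\eta_0}$, where $L$ is a Lipschitz constant of $G$ on $Q+B_1$. Adding two of the inequalities that define $D_\eta G$ gives
$$\langle q-p,x'-x\rangle\le2\eta\qquad\text{for }q\in\Gamma(x),\ p\in\Gamma(x').\tag{10}$$

Let $|\Gamma(x)|>0$ and $o+E\subseteq\Gamma(x)\subseteq o+jE$. If $p\in o+\frac12E$, then $q-p$ in (10) can be any element of $\frac12E$. So $\Gamma^{-1}(p)\subseteq x+4\eta E^\circ$, where $E^\circ$ is the polar ellipsoid. The product $|E||E^\circ|$ depends only on $j$. Hence
$$|\Gamma(x)|\,|\Gamma^{-1}(p)|\le C\eta^j\qquad\text{for all }p\in o+\tfrac12E.$$
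These $p$ fill at least the fraction $(2j)^{-j}$ of $\Gamma(x)$. With the convention $1/0=\infty$, we obtain
$$|\Gamma(x)|^2\le C\eta^j\int_{\Gamma(x)}\frac{dp}{|\Gamma^{-1}(p)|}.$$
We integrate over $x\in Q_J$ and exchange the integrals. For fixed $p$, the variable $x$ ranges over $\Gamma^{-1}(p)$, so the inner integral is at most $1$. It vanishes for $p\notin B_{L+\eta_0}$, which proves the claim. $\square$

**Theorem 4.5.** *Let $k<n$ and let each $f_i$ be a difference of two convex functions on $\mathbb R^n$. Then $V(\varepsilon)\le C\varepsilon^{n-d_2}$.*

*Proof.* Write $f_i=G_i-G_{k+i}$. Put $G_0:=\frac12\|\cdot\|^2$, $G:=\sum_{i=0}^{2k}G_i$ and $s:=s_G=\sum_is_{G_i}>0$. For $x\in Q$, choose $\xi_i\in\partial G_i(x)$ and let
$$K:=D_{s(x)}G(x)-\sum_{i=0}^{2k}\xi_i.$$
This compact convex set contains $0$ and is bounded uniformly in $x$ and $\varepsilon$. By Lemma 4.1 a), it contains $\partial_\varepsilon G_i(x)-\xi_i$ for every $i$. For $i=0$, this means $B_\varepsilon\subseteq K$.

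Let $T:=\operatorname{conv}\{\xi_i-\xi_{k+i}:1\le i\le k\}$. Since $\partial f_i\subseteq\partial G_i-\partial G_{k+i}$, we get $F_\varepsilon(x)+B_\varepsilon\subseteq T+2K-2K$. By Lemma 4.3,
$$|F_\varepsilon(x)+B_\varepsilon|\le C\sum_J|\Pi_JD_{s(x)}G(x)|.$$

For integer powers $\eta$ of $2$, let $A_\eta:=\{x\in Q:\eta/2<s(x)\le\eta\}$. By Lemma 4.1 b), this set is empty unless $\eta\le C\varepsilon$, and $|A_\eta|\le C\varepsilon^2/\eta$. The Cauchy–Schwarz inequality and Lemma 4.4 give
$$V(\varepsilon)\le C\sum_{\eta\le C\varepsilon}|A_\eta|^{1/2}\eta^{j/2}\le C\varepsilon\sum_{\eta\le C\varepsilon}\eta^{m/2}\le C\varepsilon^{1+m/2}.\qquad\square$$

### 4.3 Piecewise smooth objectives

We call $f_i$ *piecewise $C^{r-1,1}$* if it is continuous and agrees in each point with one of finitely many functions $f_{i,a}\in C^{r-1,1}(\mathbb R^n)$. Such a function is locally Lipschitz, and $\partial f_i(x)$ lies in the convex hull of the gradients of the pieces that are active in $x$ (cf. [19], Ch. 4).

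As in Yomdin's quantitative Sard theorem [20], we replace the pieces by Taylor polynomials on small cubes. Here, the size of the cubes has to be adapted to the jump of the gradient across the kinks.

**Theorem 4.6.** *Let $k<n$, $r\ge2$, and let each $f_i$ be piecewise $C^{r-1,1}$. Then $V(\varepsilon)\le C\varepsilon^{n-d_r}$.*

*Proof.* **Step 1: Reduction to determinants.** Let $\mathcal U$ be the finite family of differences $f_{i,a}-f_{i,b}$, indexed by $(i,a,b)$. Let $\mathcal U(x)$ consist of those members that have a zero in $B_\varepsilon(x)$.

For fixed $i$, the closed sets $B_\varepsilon(x)\cap\{f_i=f_{i,a}\}$ cover a connected set. So any two nonempty ones are joined by a chain without repetitions in which consecutive sets intersect. Since the gradients of the pieces are locally Lipschitz, it follows that
$$F_\varepsilon(x)+B_\varepsilon\subseteq T+\sum_{u\in\mathcal U(x)}[-1,1]\,\nabla u(x)+B_{C\varepsilon},\tag{11}$$
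where $T$ is the convex hull of one active gradient of each objective in $x$.

The volume of a sum of segments $[-1,1]a_l$ in $\mathbb R^j$ is $2^j$ times the sum of the absolute determinants of all choices of $j$ generators (cf. [18]). We enclose $B_\zeta$ in the cube with generators $\zeta e_1,\dots,\zeta e_n$ and apply Lemma 4.3. For boundedly many bounded vectors $a_l\in\mathbb R^n$ and bounded $\zeta>0$, this yields
$$\Big|T+\sum_l[-1,1]a_l+B_\zeta\Big|\le C\sum_{d=0}^j\zeta^{j-d}\sum_{l_1<\dots<l_d}\|a_{l_1}\wedge\dots\wedge a_{l_d}\|,\tag{12}$$
where the inner sum is $1$ for $d=0$.

**Step 2: Sorting points by the jump of the gradient.** Let $\vartheta(x):=\max_{u\in\mathcal U(x)}\|\nabla u(x)\|$ and $\theta_0:=\varepsilon^{1/(r-1)}$. We partition $Q$ into $A_{\theta_0}:=\{\vartheta\le\theta_0\}$ and the sets $A_\theta:=\{\theta/2<\vartheta\le\theta\}$ for $\theta=2\theta_0,4\theta_0,\dots$. Only values $\theta\le C$ occur. For each $\theta$, put
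$$\ell:=(\varepsilon\theta)^{1/r},\qquad\zeta:=\ell^{r-1}.$$
From $\theta\ge\theta_0$ we get $\varepsilon\le\ell\le\theta$ and $\zeta\ge\varepsilon$.

We claim that the cubes of a grid of side $\ell$ that meet $A_\theta$ have total volume at most $C\ell/\theta$. All of them lie in a fixed cube $Q'$. So the claim is trivial if $\theta\le C_2\ell$ for a constant $C_2\geq1$, and this includes the case $\theta=\theta_0$.

Let $\theta>C_2\ell$ with $C_2$ large. For $x\in A_\theta$, some $u\in\mathcal U$ has a zero in $B_\varepsilon(x)$ and satisfies $\theta/2<\|\nabla u(x)\|\le\theta$. For some $\nu$, every grid cube containing $x$ then lies in
$$\{x'\in Q':\ |u(x')|\le C\theta\ell,\ \ |\partial_\nu u(x')|\ge\theta/(4\sqrt n)\}.$$
Split each segment of $Q'$ parallel to $e_\nu$ into $O(1/\theta)$ intervals on which $\partial_\nu u$ varies by at most $\theta/(8\sqrt n)$. On an interval that meets the above set, $u$ is monotone with slope at least $\theta/(8\sqrt n)$ in absolute value. So the set occupies a length of at most $C\ell$ there. Integrating over the segments and summing over $u$ and $\nu$ proves the claim.

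**Step 3: The integral over one cube.** Let $R$ be one of these grid cubes. For $u\in\mathcal U$, let $\tilde u$ be its Taylor polynomial of degree $r-1$ at the center of $R$. On $R$, we have $|u-\tilde u|\le C\ell^r$ and $\|\nabla u-\nabla\tilde u\|\le C\zeta$. If $x\in A_\theta\cap R$ and $u\in\mathcal U(x)$, then $|u(x)|\le\varepsilon(\theta+C\varepsilon)\le C\ell^r$, and hence $|\tilde u(x)|\le C_3\ell^r$.

In (11), we may replace each $\nabla u$ by $\nabla\tilde u$ if we replace $B_{C\varepsilon}$ by $B_{C\zeta}$. In view of (12), it remains to estimate, for $1\le d\le j$, the integrals
$$\int_{R\,\cap\,\{|\tilde u_1|,\dots,|\tilde u_d|\le C_3\ell^r\}}\|\nabla\tilde u_1\wedge\dots\wedge\nabla\tilde u_d\|\,dx.\tag{13}$$
The integrand is at most the sum of the absolute $d\times d$ minors of the Jacobian of $(\tilde u_1,\dots,\tilde u_d)$. For each minor, fix the other $n-d$ variables. By Bézout's bound (cf. [2], Sec. 11.5), the resulting polynomial map $\mathbb R^d\to\mathbb R^d$ takes each value in at most $(r-1)^d$ points with nonzero Jacobian determinant. By the area formula, the integral of the absolute minor over the $d$ free variables is at most $(r-1)^d(2C_3\ell^r)^d$.

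So (13) is at most $C\ell^{rd}\ell^{n-d}=C\zeta^d\ell^n$, and
$$\int_{A_\theta\cap R}|F_\varepsilon(x)+B_\varepsilon|\,dx\le C\zeta^j|R|.$$

**Step 4: Summation.** By Steps 2 and 3 and the identity $\zeta\ell=\varepsilon\theta$, the contribution of $A_\theta$ to $V(\varepsilon)$ is at most
$$C\zeta^j\ell/\theta=C\varepsilon\zeta^m=C\varepsilon(\varepsilon\theta)^{m(1-1/r)}.$$
The sum over $\theta\le C$ is geometric and bounded by $C\varepsilon^{1+m(1-1/r)}$. $\square$

### 4.4 The number of boxes

We now translate the volume estimates into box counts.

**Corollary 4.7.** *Let $k<n$ and $r\geq2$. As $\varepsilon\to0$, the following bounds hold uniformly for $0\le\delta\le\varepsilon$.*

*a) For strongly convex objectives, $N_\varepsilon(P_{\varepsilon,\delta}(f)\cap Q)=O(\varepsilon^{-d_2})$.*

*b) For DC objectives and almost every $p$, $N_\varepsilon(P_{\varepsilon,\delta}(f^p)\cap Q)=O(\varepsilon^{-d_2}\log^2(1/\varepsilon))$.*

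*c) For piecewise $C^{r-1,1}$ objectives and almost every $p$, $N_\varepsilon(P_{\varepsilon,\delta}(f^p)\cap Q)=O(\varepsilon^{-d_r}\log^2(1/\varepsilon))$.*

*For $k\ge2$, none of the three exponents can be decreased, even if $P_{\varepsilon,\delta}$ is replaced by the stopping set $S_{\varepsilon,\delta}$.*

*Proof.* By (1), it suffices to bound the volume of $P_\varepsilon$ in a larger cube, which we again call $Q$. Then a) is Theorem 4.2.

Let $d=d_2$ in b) and $d=d_r$ in c). By Theorems 4.5 and 4.6, the function
$$p\mapsto\sum_{l\ge1}l^{-2}\,2^{l(n-d)}\,|P_{2^{-l}}(f^p)\cap Q|$$
is integrable, and hence finite almost everywhere. This gives the bounds for $\varepsilon=2^{-l}$. They extend to all small $\varepsilon$ because $P_\varepsilon$ grows with $\varepsilon$.

The last statement follows from Theorem 3.3, which covers $\varphi_i=-\langle p,\cdot\rangle$ for every $p\in B_{\alpha_0}$. $\square$

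**Remark 4.8.**

a) For piecewise $C^\infty$ objectives, part c) gives $\varepsilon^{-(k-1)-o(1)}$ boxes for almost every $p$. The perturbation cannot be omitted: by Theorem 3.5, polynomial pieces already produce exponents arbitrarily close to $d_2$.

b) For $k=n$ and DC objectives, we can use $K=B_{s(x)/\varepsilon}$ and $j=1$ in the proof of Theorem 4.5. Lemmas 4.1 and 4.3 then give $V(\varepsilon)\le C\varepsilon$, which corresponds to the exponent $k-1$. So the increase of the exponent under generic perturbations requires $n>k$. The numerical examples in [10] all have $n=k=2$.

## 5 Conclusion and outlook

We have determined the worst-case size of the stopping set of the descent method from [10] for $2\le k<n$ and $\delta\le\varepsilon$. For strongly convex objectives, the number of boxes of side $\varepsilon$ has the sharp exponent $(n+k-2)/2$, although the Pareto set only needs the exponent $k-1$. After almost every linear perturbation, the same exponent is sharp for DC objectives, and $k-1+(n-k)/r$ is sharp for piecewise $C^{r-1,1}$ objectives. The lower bounds hold for the implementable direction search. They are unaffected by decreasing $\delta$, by changing the line search, or by performing more descent steps per selection step.

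These lower bounds concern one method with a fixed radius and its stopping test. They are not oracle lower bounds for arbitrary algorithms. For strongly convex objectives, Theorem 4.2 shows that the critical set can be covered by $O(\ell^{-(k-1)})$ boxes of side $\ell$ if $\delta\le\varepsilon\le\ell^2$. By Remark 3.4 b), this choice of $\varepsilon$ is necessary up to logarithmic factors. Alternatively, a stopping test may control linearization errors, as bundle methods do. The computation in (9) shows that a vector of norm at most $\varepsilon$ in $D_{\varepsilon^2}f_\lambda(x)$ certifies a distance $O(\varepsilon)$ from the Pareto set.

For future work, it would be interesting to find the exact logarithmic factors for a fixed problem. It also remains open whether the variant in [10] that uses several decreasing radii can have a fixed point set of the same size.
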